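\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\EFA}{E_{\mathrm{FA}}}
\newcommand{\EMD}{E_{\mathrm{MD}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dfn}{\stackrel{\Delta}{=}}

\title{Soft Covering against Detectors with Limited Memory:\\
The Exact Exponent of the Error Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
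We consider testing whether the output of a discrete memoryless channel is
i.i.d.\ or was produced by a random fixed-composition code with $M=e^{nR}$
codewords of length $n$. The detector may keep only $bnM$ nats about the code,
compressed in an arbitrary way. We characterize, in single-letter form, the
achievable pairs of positive false-alarm (FA) and missed-detection (MD)
exponents in which the FA exponent is at least as large as the MD exponent. This
yields the exact exponent of the total error probability for all $R,b>0$, and
shows that it is self-averaging. The optimum is attained by a mismatched
likelihood ratio test on a quantized codebook. The converse rests on a new
\emph{container theorem}: every subset of a finite-alphabet product space
splits into a part that is covered by few sets of subexponential description
length, and a part on which every distribution loses divergence quickly under
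erasures.
\end{abstract}

\section{Introduction}
\label{sec:intro}

By the soft covering lemma~\cite{Wyner75,HanVerdu93}, a memoryless channel fed
by a random code of rate $R>I(X;Y)$ has an almost i.i.d.\ output. The
exponential speed of this approximation is known~\cite{PTM17,YagliCuff19}. For
$R<I(X;Y)$ the code can be detected, and Merhav~\cite{Merhav1} determined how
reliably, by deriving the false-alarm (FA) and missed-detection (MD) exponents
of the likelihood ratio test (LRT) for the average fixed-composition code.
In~\cite{Merhav2} he turned to typical codes and to detectors that use a wrong
channel model, one motive being that the exact LRT may be impractical.

All of these detectors have the entire codebook at their disposal. This is a
much heavier requirement than knowing the channel, which is only a fixed matrix.
We therefore ask what the best exponents are when the detector keeps a
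compressed description of the code, of length $b$ nats per code symbol. The
codewords may be compressed jointly, and nothing is assumed about the form of
the test.

We show that, up to boundary points, a pair of exponents with $0<\EMD\le\EFA$ is
achievable if and only if
\begin{equation}
\EFA\;\le\;\sup_{U:\ I(U;X)\le R+b}\ \
\min_{Q:\ D(Q_{Y|XU}\|W|P_{XU})\le\EMD} D(Q_{Y|U}\|P_Y|P_U)\;-\;R .
\label{eq:main}
\end{equation}
The channel $W$ is any discrete memoryless channel. The direct part holds for
every fixed-composition code, and the converse holds for all but a doubly
exponentially small fraction of them. The range $\EMD\le\EFA$ is the one that
corresponds to non-negative LRT thresholds. In particular, \eqref{eq:main}
determines the exponent of the sum of the two error probabilities. For
$\EMD>\EFA$ we prove the direct part but have no matching converse.

Several earlier lines of work are close to this problem. Testing against a
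single compressed sequence was studied by Ahlswede and Csisz\'ar~\cite{AC86}
and, with two positive exponents, by Han and Kobayashi~\cite{HK89}. Our direct
part adapts their quantize-and-test scheme. Westover and O'Sullivan~\cite{WO08}
and Tuncel~\cite{Tuncel09} studied storage for exponentially many sequences, but
there each sequence is compressed separately and the decoder must name the right
one. A detector outputs one bit, and it need not be able to name any codeword.
For a noiseless channel our problem is that of a Bloom filter, whose memory is
well understood~\cite{Carter78,GuoLi26}. For noisy queries, lower bounds have
been obtained from counting and isoperimetry~\cite{GPSS17,Biton26} and, in
related learning problems, from strong data processing~\cite{FKL25}. In our
setting, counting and isoperimetry lead to~\eqref{eq:main} with $R$ replaced by
zero (see Section~\ref{sec:discussion}), so they miss the whole dependence on
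the coding rate.

The converse has two new ingredients. The first is a container theorem, in the
spirit of those for independent sets~\cite{BMS15,ST15}. It says that the part of
an acceptance region that has a small boundary can be covered using a
description much shorter than the code, so that this part cannot be adapted to
the code. We derive it from a decomposition of an arbitrary distribution into
components with subexponential descriptions. The closest earlier decompositions
are those of Eldan~\cite{Eldan18} and Austin~\cite{Austin18,Austin20}. They give
nearly product components under a sublinear complexity assumption, or
concentrated components with no bound on description length. We need the linear
regime, with the exact constant. Our proof follows a random walk until it slows
down, as in~\cite{ABS15}, chooses a favorable erasure level, as
in~\cite{Montanari08}, and predicts the walk by analytic continuation, a device
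familiar from Barvinok's interpolation method~\cite{Barvinok16}. The second
ingredient is a variational construction of the noise pattern that causes missed
detections. It uses a sequential coupling in the style of
Marton~\cite{Marton86}.

Section~\ref{sec:setup} defines the problem. Section~\ref{sec:direct} proves the
direct part, Section~\ref{sec:containers} the container theorem, and
Section~\ref{sec:converse} the converse. Section~\ref{sec:discussion} discusses
the formula and its range, and Section~\ref{sec:conclusion} concludes.

\section{Setting, Notation and Objectives}
\label{sec:setup}

Let $W:\calX\to\calY$ be a channel with finite alphabets, $P_X$ an input
distribution, and $P_Y$ the induced output distribution. After deleting unused
letters, $P_X$ and $P_Y$ are strictly positive. Fix $L\ge1$ such that all
positive values of $P_X$, $P_Y$ and $W$ are at least $e^{-L}$. We abbreviate
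$P_Y^{\otimes n}$ by $P$. Logarithms are natural and $[t]_+=\max\{t,0\}$. For
$S\subseteq\{1,\ldots,n\}$, a subscript $S$ denotes restriction to the
coordinates in $S$, and a superscript $S$ denotes a product measure on these
coordinates. For random variables $A,B$, we write $D(A|B\,\|\,Q)$ for the
average divergence between the conditional law of $A$ given $B$ and a reference
law $Q$, which may depend on $B$.

Let $P_n\to P_X$ be types with denominator $n$, with type classes $\calT_n$. The
code $\calC=(x^n(1),\ldots,x^n(M))$ has $M=\lceil e^{nR}\rceil$ codewords, drawn
independently and uniformly from $\calT_n$. The law of a codeword is pointwise
at most $e^{o(n)}P_X^{\otimes n}$. The hypotheses are those
of~\cite{Merhav1,Merhav2}:
\[
\calH_0:\ y^n\sim P,\qquad\qquad
\calH_1:\ y^n\sim\frac1M\sum_{m=1}^M W^n(\cdot|x^n(m)).
\]
If $\calH_1$ is accepted on $A\subseteq\calY^n$, the FA and MD probabilities are
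\[
\alpha(A)\dfn P(A),\qquad
\beta(A,\calC)\dfn\frac1M\sum_{m=1}^M W^n(A^c|x^n(m)).
\]

Each content of the detector's memory specifies an acceptance region.
Accordingly, a \emph{detector with memory $b$} is a sequence of families
$\calA_n$ of subsets of $\calY^n$, fixed before the code is drawn, such that for
all large $n$,
\begin{equation}
\log|\calA_n|\le bnM .
\end{equation}
Any member may be selected once the code is known. We say that $\calA_n$
\emph{attains} $(\EFA,\EMD)$ on $\calC$ if some $A\in\calA_n$ satisfies
$\alpha(A)\le e^{-n\EFA}$ and $\beta(A,\calC)\le e^{-n\EMD}$.

For $\mu>0$, a distribution $\pi$ on $\calX$, $t\ge0$ and $a>0$, define
\begin{align}
\varphi_\mu(\pi)&\dfn\min_{Q:\calX\to\calY}
\bigl\{D(\pi Q\|P_Y)+\mu D(Q\|W|\pi)\bigr\},\label{eq:phi}\\
F_\mu(t)&\dfn\max_{U:\ I(U;X)\le t}\ \sum_uP_U(u)\,\varphi_\mu(P_{X|U=u}),
\label{eq:F}\\
G(t,a)&\dfn\sup_{\mu>0}\{F_\mu(t)-\mu a\}.\label{eq:G}
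\end{align}
Here $\pi Q$ is the output law of the channel $Q$, and $X\sim P_X$. Since
$\varphi_\mu$ is continuous, the support lemma~\cite{CK11} shows that
$|\calX|+1$ values of $U$ suffice. By Lagrange duality, the right-hand side
of~\eqref{eq:main} is $G(R+b,\EMD)-R$.

We use two groups of elementary facts. First, the choice $Q=W$ gives
$0\le F_\mu(t)\le\min\{t,I(X;Y)\}$, and time sharing shows that $F_\mu$ is
concave. Hence
\begin{equation}
F_\mu(t)\ \text{is non-decreasing and}\ F_\mu(t)-t\ \text{is non-increasing}.
\label{eq:slope}
\end{equation}
It follows that $G$ is non-decreasing and $1$-Lipschitz in $t$. It is also
convex in $a$, with values in $[0,I(X;Y)]$, so it is continuous in $a>0$,
uniformly in $t$.

Second, if $Q$ is a product measure, the set function $S\mapsto D(p_S\|Q_S)$ is
supermodular. Let $S(s)$ contain each coordinate independently with probability
$s$. Then we have the following form of Han's inequality:
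\begin{equation}
s\mapsto\E\,D(p_{S(s)}\|Q_{S(s)})\ \text{is convex and is at most}\ sD(p\|Q).
\label{eq:han}
\end{equation}

Our objective is to prove that $\EFA=G(R+b,\EMD)-R$ is the boundary of the
attainable region when $0<\EMD\le\EFA$, and to deduce the exact exponent of the
error probability.

\section{The Direct Part}
\label{sec:direct}

The detector stores the set of quantized codewords, without their order.

\begin{theorem}
\label{thm:direct}
Let $R,b,\EFA,\EMD>0$ satisfy $\EFA<G(R+b,\EMD)-R$. Then there is a detector
with memory $b$ that, for all large $n$, attains $(\EFA,\EMD)$ on every code
$\calC\in\calT_n^M$.
\end{theorem}

\begin{proof}
By the continuity of $F_\mu$, there are $\mu$ and $U$ with $I(U;X)<R+b$ and
\[
\Phi\dfn\sum_uP_U(u)\varphi_\mu(P_{X|U=u})>R+\EFA+\mu\EMD .
\]
Let $Q_u$ be the minimizer in~\eqref{eq:phi} for $\pi=P_{X|U=u}$, and let
$\tilde W(\cdot|u)$ be its output law. The function $s\log s$ has slope
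$-\infty$ at zero, so $Q_u(y|x)>0$ whenever $P_{UX}(u,x)W(y|x)>0$. On these
triples, the stationarity condition reads
\[
Q_u(y|x)=\frac{W(y|x)}{Z(u,x)}
\left[\frac{P_Y(y)}{\tilde W(y|u)}\right]^{1/\mu},
\]
where $Z(u,x)$ normalizes. Substitution in~\eqref{eq:phi} gives
$\Phi=-\mu\E\log Z(U,X)$.

By the type covering lemma~\cite{CK11}, there is a list of
$N\le e^{n[I(U;X)+o(1)]}$ words $u^n$ such that every $x^n\in\calT_n$ has, with
one of them, a joint type that is within $o(1)$ of $P_{UX}$ and is supported in
$\supp P_{UX}$. Choose such a word for each codeword, and store the set
$\mathcal U$ of chosen words. The number of subsets of size at most $M$ does not
exceed $\binom{N+M}{M}\le[e(1+N/M)]^M$, which is at most $e^{bnM}$ for large
$n$. Accept $\calH_1$ on
\begin{equation}
A=\Bigl\{y^n:\ \frac1M\sum_{u^n\in\mathcal U}\tilde W^n(y^n|u^n)
\ge e^{n\EFA}P(y^n)\Bigr\}.
\label{eq:test}
\end{equation}
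Summing over $y^n\in A$ gives $\alpha(A)\le e^{-n\EFA}$. For a codeword $x^n$,
keep only the term of its own word $u^n$ in~\eqref{eq:test}. Markov's inequality
then gives
\[
W^n(A^c|x^n)\le(Me^{n\EFA})^{1/\mu}\prod_{i=1}^nZ(u_i,x_i)
=\exp\Bigl\{-\frac n\mu[\Phi-R-\EFA+o(1)]\Bigr\},
\]
which is at most $e^{-n\EMD}$ for large $n$.
\end{proof}

\section{The Structure of Acceptance Regions}
\label{sec:containers}

This section concerns only the product space $(\calY^n,P)$. For a distribution
$p$ on $\calY^n$ and $S=S(\epsilon)$, define
\begin{equation}
J_\epsilon(p)\dfn\frac1{\epsilon n}\,
\E\bigl\{D(p\|P)-D(p_{S^c}\|P_{S^c})\bigr\}.
\end{equation}
This is the divergence lost per erased symbol, and it plays the role of the size
of a boundary. By~\eqref{eq:han} and the chain rule,
\begin{equation}
\tfrac1nD(p\|P)\le J_\epsilon(p)\le L .
\label{eq:Jbounds}
\end{equation}
We will show that $p$ is a mixture of components that have short approximate
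descriptions and whose average divergence from $P$ is not much more than
$nJ_\epsilon(p)$.

\subsection{Continuation along erasures}

Let $Y\sim p$ and $\bar\calY=\calY\cup\{*\}$. Let $V_s$ be obtained by keeping
each symbol of $Y$ independently with probability $s$, and replacing it by $*$
otherwise. We generate all the $V_s$ from the same uniform variables, so that
$V_{s'}$ is a further erasure of $V_s$ when $s'<s$.

Fix $0<s_3<s_2<s_1<1$ and put $\Sigma=\{1,2\}\times\bar\calY$. For
$\sigma=(l,v)\in\Sigma$, let $\kappa_\sigma$ be the law of a symbol that equals
$v$ with probability $s_3/s_l$ and equals $*$ otherwise. For
$\psi:\bar\calY^n\to[0,1]$, define a function on $\Sigma^n$ by
\[
\hat\psi(\sigma_1,\ldots,\sigma_n)\dfn
\int\psi\,d(\kappa_{\sigma_1}\otimes\cdots\otimes\kappa_{\sigma_n}).
\]
We regard $V_{s_l}$ as a point of $\Sigma^n$ by giving every symbol the tag $l$.
Then $\hat\psi(V_{s_l})=\E\{\psi(V_{s_3})|V_{s_l},Y\}$. A \emph{$\delta$-table}
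of $\hat\psi$ at a point is a list of the values of $\hat\psi$ on the Hamming
ball of radius $\delta n$ around that point in $\Sigma^n$, each with an error of
at most $e^{-\delta n}$.

The next lemma says that a table at $V_{s_1}$ determines a table at $V_{s_2}$,
and conversely, even when its radius is much smaller than the distance between
the two points.

\begin{lemma}
\label{lem:cont}
For every $\delta>0$ there are $\delta'\in(0,\delta)$ and, for all large $n$, a
rule that does not depend on $p$ or $\psi$, with the following property. Let
$(Z,Z')$ be $(V_{s_1},V_{s_2})$ or $(V_{s_2},V_{s_1})$. For every $p$ and
$\psi$, outside a set of pairs $(Z,Z')$ of probability at most $e^{-\delta'n}$,
the rule maps $Z$, $Z'$ and any $\delta$-table of $\hat\psi$ at $Z$ to a
$\delta'$-table of $\hat\psi$ at $Z'$.
\end{lemma}

\begin{proof}
For complex $z$, consider the random polynomial
\[
\Psi(z)\dfn\int\psi\,d\bigotimes_{i=1}^n
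\bigl[(1-z)\kappa_{Z_i}+z\kappa_{Z_i'}\bigr]=\sum_k\xi_kz^k .
\]
We have $\Psi(1)=\hat\psi(Z')$ and
\begin{equation}
\xi_k=\sum_{|S|=k}\ \sum_{S'\subseteq S}(-1)^{k-|S'|}\,
\hat\psi(Z'_{S'},Z_{(S')^c}).
\label{eq:xi}
\end{equation}
Thus $\xi_k$ involves only values within distance $k$ of $Z$.

Condition on $Y=y$. The $i$-th factor in $\Psi(z)$ gives weight
$\theta_i(z)=(1-z)\theta_i+z\theta_i'$ to $y_i$ and weight $1-\theta_i(z)$ to
$*$. The pairs $(\theta_i,\theta_i')$ are independent across $i$. Both entries
have mean $s_3$ and variance at most $\rho^2s_3(1-s_3)$, where
\[
\rho^2=\frac{s_3(1-s_2)}{s_2(1-s_3)}<1 .
\]
As a function of the indicators $\omega_i$ of the kept symbols, $\psi$ has the
$s_3$-biased Fourier expansion
\[
\sum_Sc_S\prod_{i\in S}\frac{\omega_i-s_3}{\sqrt{s_3(1-s_3)}},
\qquad\sum_Sc_S^2\le1,
\]
and $\Psi(z)$ is this expression at $\omega_i=\theta_i(z)$. The terms are still
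orthogonal after the substitution. Therefore
$\E\{|\Psi(z)|^2\,|\,Y=y\}\le\sum_Sc_S^2[\rho(|z|+|1-z|)]^{2|S|}$, and so
\begin{equation}
\E|\Psi(z)|^2\le1\quad\text{on the ellipse}\quad|z|+|1-z|<1/\rho .
\label{eq:ellipse}
\end{equation}

The ellipse contains $0$ and $1$. Let $f$ be a conformal map of the unit disc
onto it, with $f(0)=0$ and $f(w_0)=1$ for some $w_0\in(0,1)$. By Cauchy's
formula and~\eqref{eq:ellipse}, every Taylor coefficient of $\Psi\circ f$ has
$L^2$ norm at most one. Let $\Lambda$ be the value at $w_0$ of the Taylor
polynomial of $\Psi\circ f$ of degree $m$. Then
\begin{equation}
\E|\hat\psi(Z')-\Lambda|^2\le w_0^{2m}/(1-w_0)^2 .
\label{eq:trunc}
\end{equation}
Since $f(0)=0$, $\Lambda$ is a linear combination of $\xi_0,\ldots,\xi_m$. Since
$|f|\le1/\rho$, the coefficient of $\xi_k$ has modulus at most
$\rho^{-k}/(1-w_0)$. By~\eqref{eq:xi}, $\Lambda$ is a combination of values of
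$\hat\psi$ within distance $m$ of $Z$, with coefficients of total modulus at
most
\[
\frac1{1-w_0}\sum_{k\le m}\binom nk(2/\rho)^k .
\]
Take $m=\lfloor\eta n\rfloor$, with $\eta\in(0,\delta/2)$ so small that this
total is at most $e^{\delta n/2}$ for large $n$. The errors in the table then
change $\Lambda$ by at most $e^{-\delta n/2}$.

Any point within distance $\delta'n$ of $Z'$ is obtained by overwriting at most
$\delta'n$ coordinates with fixed letters of $\Sigma$. Overwriting the argument
of $\hat\psi$ in this way gives a function $\hat\psi'$, where $\psi'$ is $\psi$
with those coordinates integrated out. The above argument applies to $\psi'$,
and it uses values of $\hat\psi$ within distance $m+\delta'n$ of $Z$.
By~\eqref{eq:trunc}, the truncation error exceeds $w_0^{m/2}$ with probability
at most $w_0^m/(1-w_0)^2$. The number of ways to overwrite grows with an
exponent that tends to zero with $\delta'$. For sufficiently small $\delta'$,
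the union bound shows that the real parts of the computed values form a
$\delta'$-table with probability at least $1-e^{-\delta'n}$.
\end{proof}

\subsection{Decomposition and containers}

\begin{theorem}
\label{thm:decomp}
Let $0<\epsilon<1/4$ and $C=2L+1$. For all large $n$ there is a family $\calG_n$
of distributions on $\calY^n$, with $\log|\calG_n|\le e^{\epsilon n}$, such that
the following holds. Every distribution $p$ on $\calY^n$ is a finite mixture
$p=\sum_uw_up_u$ for which
\[
\sum_uw_uD(p_u\|P)\le n[J_\epsilon(p)+C\epsilon],\qquad
\sum_uw_uD(p_u\|g_u)\le C\epsilon n,
\]
with suitable $g_u\in\calG_n$.
\end{theorem}

\begin{proof}
Put $\ell=\log(|\calY|+1)$, $N=\lceil4\ell^2/\epsilon^2\rceil$,
$\gamma=\epsilon/(2N)$ and $T=\lceil\ell/(\epsilon\gamma)\rceil$. None of these
depends on $n$, and $T\gamma\le2\ell/\epsilon$. The function
\[
h(s)\dfn\frac1n\sum_{i=1}^nH(Y_i|V_s^{-i}),
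\]
where the superscript means that coordinate $i$ is omitted, is non-increasing
with values in $[0,\ell]$. The grid of mesh $\gamma$ on
$[1-2\epsilon,1-\epsilon]$ therefore contains three consecutive points
$s_3<s_2<s_1$ with
\begin{equation}
h(s_3)-h(s_1)\le\ell/N .
\label{eq:flat}
\end{equation}

Define a Markov chain $Z_0,\ldots,Z_{2T}$, with $Z_0$ distributed as $V_{s_1}$.
From an even time, it erases each symbol with probability $1-s_2/s_1$. From an
odd time, it moves according to the conditional law of $V_{s_1}$ given
$V_{s_2}$. Every consecutive pair is distributed as $(V_{s_1},V_{s_2})$ or
$(V_{s_2},V_{s_1})$. The mixture index will be $U=Z_0$.

\smallskip\noindent\emph{Step 1: a time at which the components are large.}
The sequence $I(U;Z_k)$ is non-increasing and lies in $[0,n\ell]$. Hence, for
some even $k<2T$,
\begin{equation}
I(U;Z_k)-I(U;Z_{k+1})\le n\ell/T\le\epsilon\gamma n .
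\label{eq:plateau}
\end{equation}
Let $Q_s$ be the product law that $V_s$ would have if $p$ were $P$, and let
$\Delta(s)$ be the divergence of the law of $V_s$ from $Q_s$. By the convexity
in~\eqref{eq:han}, and since $s_1\le1-\epsilon$,
\[
\Delta(s_1)-\Delta(s_2)\le\frac\gamma\epsilon[\Delta(1)-\Delta(1-\epsilon)]
=\gamma nJ_\epsilon(p).
\]
Put
\begin{align*}
D_1&=D(Z_k|U\,\|\,Q_{s_1})=I(U;Z_k)+\Delta(s_1),\\
D_2&=D(Z_{k+1}|U\,\|\,Q_{s_2})=I(U;Z_{k+1})+\Delta(s_2).
\end{align*}
Together with~\eqref{eq:plateau}, this gives
$D_1-D_2\le\gamma n[J_\epsilon(p)+\epsilon]$. On the other hand,
\eqref{eq:han} and data processing give $D_2\le(s_2/s_1)D_1\le(1-\gamma)D_1$.
Therefore
\begin{equation}
D(Z_k|U\,\|\,Q_{s_1})\le n[J_\epsilon(p)+\epsilon].
\label{eq:large}
\end{equation}

\smallskip\noindent\emph{Step 2: a short description of the chain.}
For every coordinate $i$ and letter $y$, let
$\psi_{i,y}(v)=\Pr\{Y_i=y|V_{s_3}^{-i}=v^{-i}\}$, with the value $1/|\calY|$
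when the condition has probability zero. The \emph{description} consists of
$s_1$, $k$, $Z_0$, and a $\delta_0$-table of each $\hat\psi_{i,y}$ at $Z_0$,
obtained by rounding down to multiples of $e^{-\delta_0n}$. For a given $p$, it
is a function of $U$. Choose $\delta_0>0$ so small that, for large $n$, the
logarithm of the number of possible descriptions is at most $e^{\epsilon n}$.

Apply Lemma~\ref{lem:cont} $2T$ times. From the description and
$Z_0,\ldots,Z_j$, we obtain estimates of all the numbers $\hat\psi_{i,y}(Z_j)$.
Since $T$ is a constant and there are only $n|\calY|$ functions, all the
estimates are within $1/n$ of the true values, except with exponentially small
probability. This is uniform in $p$, because the grid is finite. Clip the
estimates to $[0,1]$, add $1/n$, and normalize over $y$, to obtain distributions
$q_i$ on $\calY$. Then $q_i(y)\ge1/(2n|\calY|)$ always, and
\[
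q_i(y)\ge\frac{\hat\psi_{i,y}(Z_j)}{1+2|\calY|/n}
\]
when the estimates are accurate.

Now define a \emph{model chain}, started at $Z_0$, which depends only on the
description. From even times it erases like the true chain. From odd times, both
chains choose a set $B$ of positions to fill, taking each erased position
independently with probability $\gamma/(1-s_2)$. The model fills these positions
independently according to the $q_i$, which it computes from its own past.

One filling step contributes
\[
\E\sum_{i\in B}\log\frac1{q_i(Y_i)}-H(Y_B|V_{s_2},B)
\]
to the divergence of the true path law from the model. The event $\{i\in B\}$
has probability $\gamma$, and it is independent of $Y$ and of the erasures at
the other positions. Jensen's inequality gives
$-\E\log\hat\psi_{i,Y_i}(V_{s_2})\le H(Y_i|V_{s_3}^{-i})$, so the first term is
at most $\gamma nh(s_3)+O(1)$. By the chain rule, and since conditioning reduces
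entropy, the entropy term is at least $\gamma nh(s_1)$. By~\eqref{eq:flat}, the
$T$ filling steps together contribute at most
\[
T\gamma n\ell/N+O(1)\le\epsilon n/2+O(1).
\]
Let $\bar g_U$ be the law of the model at time $k$. Data processing gives, for
large $n$,
\begin{equation}
D(Z_k|U\,\|\,\bar g_U)\le\epsilon n .
\label{eq:simple}
\end{equation}

\smallskip\noindent\emph{Step 3: removing the erasures.}
Complete $Z_k$ to a word of law $p$, using the conditional law of $Y$ given
$V_{s_1}$. Let $p_u$ be the law of this word given $U=u$, and let
$w_u=\Pr\{U=u\}$. Obtain $g_u$ from $\bar g_u$ by filling the erased positions
independently according to $P_Y$. The same operation maps $Q_{s_1}$ to $P$. The
expected number of erasures is at most $2\epsilon n$, and each adds at most $L$
to the divergences in~\eqref{eq:large} and~\eqref{eq:simple}. This proves both
inequalities. The family $\calG_n$ has one member for each possible description.
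\end{proof}

The container theorem follows by extracting one component at a time.

\begin{theorem}
\label{thm:container}
For every $\zeta>0$, every sufficiently small $\epsilon>0$, and all large $n$,
there is a family $\calS_n$ of subsets of $\calY^n$, with
$\log|\calS_n|\le e^{\zeta n}$, that has the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every distribution $p$ on $\calY^n$, some $\Gamma\in\calS_n$ satisfies
\[
P(\Gamma\cap\supp p)\ge e^{-\zeta n}\max\{P(\Gamma),\,e^{-nJ_\epsilon(p)}\}.
\]
\item For every $A\subseteq\calY^n$ and $t\ge0$, there is a union $K$ of at most
$e^{n(t+\zeta)}P(A)$ members of $\calS_n$ such that $P(K)\le e^{\zeta n}P(A)$,
and every distribution $p$ supported in $A\setminus K$ has $J_\epsilon(p)>t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\calS_n$ consist of the sets
$\{y^n:g(y^n)\ge e^{m-\zeta n/2}P(y^n)\}$, where $g\in\calG_n$ and $m$ is an
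integer in $[-n,n(L+\zeta)]$. Its size is as claimed when $\epsilon<\zeta$.

(i) Write $J=J_\epsilon(p)$. Draw $(U,Y)$ from the mixture of
Theorem~\ref{thm:decomp}, and put
\[
\lambda=\log\frac{p_U(Y)}{P(Y)},\qquad\lambda'=\log\frac{p_U(Y)}{g_U(Y)} .
\]
The negative part of a log-likelihood ratio has expectation at most one. Hence
$\E[\lambda]_+\le n(J+C\epsilon)+1$ and $\E[\lambda']_+\le C\epsilon n+1$. If
$C\epsilon<\zeta/4$ and $n$ is large, Markov's inequality and $J\le L$ give
\[
\Pr\{\lambda\le n(J+\zeta/2)\}\ge\frac{\zeta}{4L+2\zeta}.
\]
Also, $\Pr\{\lambda'>\zeta n/2\}\le2C\epsilon/\zeta+o(1)$ and
$\Pr\{\lambda<-n\}\le e^{-n}$. For small $\epsilon$, the event
$\{-n\le\lambda\le n(J+\zeta/2),\ \lambda'\le\zeta n/2\}$ therefore has
probability bounded away from zero. Consequently, there are $u$ and an integer
$m\in[-n,n(J+\zeta/2)]$ such that the set $H\subseteq\supp p_u$ on which
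$m\le\lambda<m+1$ and $\lambda'\le\zeta n/2$ has $p_u(H)\ge n^{-2}$. It follows
that $P(H)\ge n^{-2}e^{-m-1}$. The set $\Gamma$ defined by $(g_u,m)$ contains
$H$ and has $P(\Gamma)\le e^{-m+\zeta n/2}$. This proves~(i).

(ii) As long as the uncovered part of $A$ supports some $p$ with
$J_\epsilon(p)\le t$, add to $K$ the set $\Gamma$ given by~(i). Each step covers
a new part of $A$ of probability at least
$e^{-\zeta n}\max\{P(\Gamma),e^{-nt}\}$. These parts are disjoint, and summing
their probabilities gives both bounds.
\end{proof}

Although we do not need it below, the special case of the discrete cube shows
what part~(i) means.

\begin{corollary}
\label{cor:cube}
For every $\zeta>0$ and all large $n$, there is a family $\calS_n$ of subsets of
$\{0,1\}^n$, with $\log|\calS_n|\le e^{\zeta n}$, such that the following holds.
If at most $\theta n|A|$ edges leave a non-empty set $A\subseteq\{0,1\}^n$, then
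some $\Gamma\in\calS_n$ satisfies
$|A\cap\Gamma|\ge e^{-\zeta n}\max\{|\Gamma|,2^{(1-\theta)n}\}$.
\end{corollary}

\begin{proof}
Let $P$ be uniform on the cube and $p$ uniform on $A$. By the convexity
in~\eqref{eq:han},
$J_\epsilon(p)\le\frac1n\sum_i[\log2-H(Y_i|Y^{-i})]\le\theta\log2$.
\end{proof}

The edge-isoperimetric inequality states that $|A|\ge2^{(1-\theta)n}$, with
equality for subcubes. Corollary~\ref{cor:cube} finds almost this much of $A$
inside one set that has a short description, and in which $A$ has density at
least $e^{-\zeta n}$.

\section{The Converse Part}
\label{sec:converse}

We first bound the number of inputs that can be reliably detected by a region
such as $A\setminus K$. The noise that makes the output leave the region need
not be memoryless, since it may depend on the shape of the region. We therefore
choose it by optimization, and read off a single-letter inequality from the fact
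that it cannot be improved on a small set of coordinates.

\begin{proposition}
\label{prop:image}
For all $a,\eta>0$ there is $\epsilon_0>0$ such that the following holds for
$0<\epsilon\le\epsilon_0$ and $E,r,b\ge0$. Suppose that, for infinitely many
$n$, there are sets $A_n\subseteq\calY^n$ and $B_n\subseteq\calT_n$ such that:
\begin{enumerate}[label=(\roman*)]
\item $P(A_n)\le e^{-nE}$, and $J_\epsilon(p)\ge E+r$ for every $p$ supported in
$A_n$;
\item $P_X^{\otimes n}(B_n)\ge e^{-nb}$, and $W^n(A_n^c|x^n)\le e^{-na}$ for
every $x^n\in B_n$.
\end{enumerate}
Then $E\le G(r+b,a)-r+\eta$.
\end{proposition}

\begin{proof}
In this proof, $X$ and $Y$ denote words of length $n$, and limits are taken
along subsequences of the given values of $n$.

\smallskip\noindent\emph{Step 1: feasible pairs.}
Call a sequence of laws $\nu_n$ on $B_n\times\calY^n$ \emph{admissible} if
$\nu_n(x)\le e^{nb+o(n)}P_X^{\otimes n}(x)$ uniformly in $x$, and
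$\nu_n(\cdot|x)$ is absolutely continuous with respect to $W^n(\cdot|x)$. Under
$\nu_n$, define
\[
\imath_1=\frac1n\log\frac{\nu_n(Y)}{P(Y)},\qquad
\imath_2=\frac1n\log\frac{\nu_n(Y|X)}{W^n(Y|X)},
\]
and denote their expectations by $d(\nu_n)$ and $c(\nu_n)$. Each variable is at
most $L$, and is below $-s$ with probability at most $e^{-ns}$. Hence they are
uniformly integrable, and their weak limits are supported in $[0,L]$. Call
$(d,c)$ \emph{feasible} if $(\imath_1,\imath_2)\to(d,c)$ in probability for some
admissible sequence.

Conditioning $\nu_n$ on an event of probability at least $1/n$ preserves
admissibility. It also changes $\imath_1$ and $\imath_2$ by only $o(1)$, in
probability under the conditioned law. Indeed, for the joint law and for each
marginal, the ratio of the new probability to the old one is at most $n$, and it
is below $e^{-\sqrt n}$ with new probability at most $e^{-\sqrt n}$. By
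conditioning on slowly shrinking neighborhoods, we obtain:
\begin{quote}
$(\dagger)$ For an admissible sequence, every point in the support of a weak
limit of the law of $(\imath_1,\imath_2)$ is feasible.
\end{quote}
In particular, taking $X\sim P_X^{\otimes n}(\cdot|B_n)$ and the true channel
shows that some pair $(d,0)$ with $d\le L$ is feasible.

Fix $\delta\in(0,a/3)$, and define the convex penalty
\[
\chi(c)=\delta c+(L+2)\delta^{-2}[c-a+2\delta]_+^2 .
\]
Choose a feasible pair $(d,c)$ at which $d+\chi(c)$ is within $\epsilon^2$ of
its infimum, and a sequence $\nu_n$ that realizes it. Put
$\mu=\chi'(c)\ge\delta$. Either $c\ge a-2\delta$ or $\mu=\delta$. In both cases,
\begin{equation}
\mu c\ge\mu(a-2\delta)-\delta a .
\label{eq:slack}
\end{equation}
Since $d+\chi(c)\le L+1$, we have $c<a-\delta$. By~(ii),
\[
\nu_n\{Y\notin A_n\}\le\nu_n\{\imath_2>a-\delta\}+e^{n(a-\delta)}e^{-na}\to0 .
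\]
We may therefore condition on $Y\in A_n$ without changing $(d,c)$. By~(i), we
then have $d\ge E$, and the $Y$-marginal has $J_\epsilon\ge E+r$.

\smallskip\noindent\emph{Step 2: local optimality.}
Put $C_1=4L^2(L+2)\delta^{-2}+1$. Let $|S_n|\le2\epsilon n$, and let $\nu_n'$ be
admissible and agree with $\nu_n$ on $(X,Y_{S_n^c})$. We claim that
\begin{equation}
d(\nu_n')+\mu c(\nu_n')\ge d+\mu c-C_1\epsilon^2-o(1).
\label{eq:local}
\end{equation}
Under either law, $\imath_2$ is the sum of a term for $Y_{S_n^c}$ given $X$, and
a term for $Y_{S_n}$ given $(X,Y_{S_n^c})$. The first term has the same
distribution under both laws. The second lies in $[-o(1),2\epsilon L]$ with
probability tending to one. Hence every point $(d',c')$ in the support of a weak
limit under $\nu_n'$ has $|c'-c|\le2\epsilon L$. If~\eqref{eq:local} failed
along a subsequence, one such point would satisfy
$d'+\mu c'<d+\mu c-C_1\epsilon^2$. It would be feasible by $(\dagger)$, and
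\[
d'+\chi(c')\le d'+\chi(c)+\mu(c'-c)+(L+2)\delta^{-2}(c'-c)^2
<d+\chi(c)-\epsilon^2 .
\]
This contradicts the choice of $(d,c)$, and proves the claim.

From now on, let $S=S(\epsilon)$. Since $\Pr\{|S|>2\epsilon n\}\to0$,
inequality~\eqref{eq:local} also holds on average over $S$, for any
modifications $\nu_n'$ indexed by $S$. Define, under $\nu_n$,
\begin{align*}
j&=\tfrac1{\epsilon n}\E_SD(Y_S|Y_{S^c}\,\|\,P_Y^S),&
t&=\tfrac1{\epsilon n}\E_SD(X_S|Y_{S^c}\,\|\,P_X^S),\\
k&=\tfrac1{\epsilon n}\E_SD(Y_S|X,Y_{S^c}\,\|\,W^S),&
k'&=\tfrac1{\epsilon n}\E_SD(Y_S|X_S,Y_{S^c}\,\|\,W^S).
\end{align*}
Step~1 gives $j\ge E+r$. Applying~\eqref{eq:han} conditionally on $X$ gives
$k\ge c-o(1)$.

\smallskip\noindent\emph{Step 3: a bound on $t$.}
Redraw $Y_S$ from its conditional law given $(X_S,Y_{S^c})$. This preserves the
law of $Y$, and lowers $c(\nu_n)$ by $\epsilon(k-k')$ on average.
By~\eqref{eq:local} and $\mu\ge\delta$,
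\[
k'\ge k-C_1\epsilon/\delta-o(1)\ge c-C_1\epsilon/\delta-o(1).
\]
Let $\bar W(x|y)=P_X(x)W(y|x)/P_Y(y)$ be the reverse channel. Expand the
conditional divergence of $(X_S,Y_S)$ given $Y_{S^c}$ in its two orders, and
apply~\eqref{eq:han} conditionally on $Y$. This gives
\begin{align*}
t+k'&=j+\tfrac1{\epsilon n}\E_SD(X_S|Y\,\|\,\bar W^S)\\
&\le j+\tfrac1nD(X|Y\,\|\,\bar W^n)\ \le\ j+b+c-d+o(1).
\end{align*}
The last step uses the same expansion for the whole words, and admissibility.
Since $d\ge E$, we obtain
\begin{equation}
t\le(j-E)+b+C_1\epsilon/\delta+o(1).
\label{eq:t}
\end{equation}

\smallskip\noindent\emph{Step 4: the single-letter modification.}
For $i\in S$, let $U_i$ consist of $Y_{S^c}$ and the symbols $X_l$ with $l\in S$
and $l<i$. Let $\pi_i$ be the conditional law of $X_i$ given $U_i$. Replace
$Y_i$ by a symbol $Y_i'$, obtained by passing $X_i$ through the channel that
attains $\varphi_\mu(\pi_i)$, with independent noise for different $i$. Given
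$U_i$, the symbol $Y_i'$ is independent of the earlier new symbols. The chain
rule and convexity therefore give
\begin{gather*}
D(Y_S'|Y_{S^c}\,\|\,P_Y^S)+\mu D(Y_S'|X,Y_{S^c}\,\|\,W^S)
\le\sum_{i\in S}\E\varphi_\mu(\pi_i),\\
D(X_S|Y_{S^c}\,\|\,P_X^S)=\sum_{i\in S}\E D(\pi_i\|P_X).
\end{gather*}
Choose $i$ uniformly, and then choose $S$ conditioned on $i\in S$. The random
distribution $\pi=\pi_i$ has $\E D(\pi\|P_X)=t$. It has mean $P_n$, because
$X\in\calT_n$. Adding one atom of weight $o(1)$ changes the mean to $P_X$, and
changes $\E D(\pi\|P_X)$ and $\E\varphi_\mu(\pi)$ by $o(1)$. Thus
$\E\varphi_\mu(\pi)\le F_\mu(t)+o(1)$.

On average, this modification changes $d(\nu_n)+\mu c(\nu_n)$ by at most
$\epsilon[F_\mu(t)-j-\mu k]+o(1)$. By~\eqref{eq:local} and $k\ge c-o(1)$,
\[
j+\mu c\le F_\mu(t)+C_1\epsilon+o(1).
\]
Put $r'=j-E\ge r$. Using~\eqref{eq:t} and both parts of~\eqref{eq:slope}, we get
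\begin{align*}
E+\mu c&\le F_\mu(r'+b)-r'+C_1\epsilon(1+1/\delta)+o(1)\\
&\le F_\mu(r+b)-r+C_1\epsilon(1+1/\delta)+o(1).
\end{align*}
Letting $n\to\infty$ and using~\eqref{eq:slack},
\[
E\le G(r+b,a-2\delta)-r+\delta a+C_1\epsilon(1+1/\delta).
\]
Since $G(\cdot,a)$ is continuous in $a$, uniformly in its first argument, the
proposition follows by choosing first $\delta$ and then $\epsilon_0$ small
enough.
\end{proof}

We can now prove the converse. The containers are too few to fit the code, and
what remains of a region serves too few inputs.

\begin{theorem}
\label{thm:converse}
Let $R,b>0$ and $0<\EMD\le\EFA$, and suppose that $\EFA>G(R+b,\EMD)-R$. Then,
for every detector with memory $b$ and all large $n$,
\[
\Pr\{\calA_n\ \text{attains}\ (\EFA,\EMD)\ \text{on}\ \calC\}\le e^{-M}.
\]
\end{theorem}

\begin{proof}
Write $E=\EFA$. By continuity, there are $a\in(0,\EMD)$, $b'>b$ and $\eta>0$
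with
\[
E>G(R+b',a)-R+2\eta .
\]
Choose $\zeta>0$ with $3\zeta<\min\{\eta,R,\EMD-a\}$, and put $r=R-3\zeta$. Then
$E>G(r+b',a)-r+\eta$. Fix $\epsilon$ small enough for both
Theorem~\ref{thm:container} and Proposition~\ref{prop:image}.

For every $A$ with $P(A)\le e^{-nE}$, let $K(A)$ be the container of
Theorem~\ref{thm:container}(ii), with $t=E+r$. It is a union of at most
$e^{n(R-2\zeta)}$ members of $\calS_n$. The number of possible containers is
therefore at most $\exp\{2e^{n(R-\zeta)}\}$. Define
\begin{align*}
B(A)&=\{x^n\in\calT_n:\ W^n\bigl((A\setminus K(A))^c\,|\,x^n\bigr)\le e^{-na}\},\\
H(K)&=\{x^n\in\calT_n:\ W^n(K|x^n)>\tfrac12e^{-na}\}.
\end{align*}
For all large $n$, and uniformly in $A$,
\begin{equation}
P_X^{\otimes n}(B(A))<e^{-nb'}.
\label{eq:B}
\end{equation}
Otherwise, the sets $A\setminus K(A)$ and $B(A)$ would contradict
Proposition~\ref{prop:image}. Moreover, Markov's inequality and $E\ge\EMD$ give,
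for every container $K$,
\begin{equation}
P_X^{\otimes n}(H(K))\le2e^{na}P(K)\le2e^{-n(E-a-\zeta)}\le2e^{-n\zeta}.
\label{eq:H}
\end{equation}

Suppose that $A\in\calA_n$ attains the two exponents on $\calC$. The fraction of
codewords with $W^n(A^c|x^n)>\frac12e^{-na}$ is at most
$2e^{-n(\EMD-a)}=o(1)$. Every other codeword lies in $B(A)\cup H(K(A))$. Fix
$\theta\in(b/b',1)$. For large $n$, either at least $\theta M$ codewords lie in
$B(A)$, or at least $(1-\theta)M/2$ lie in $H(K(A))$.

By~\eqref{eq:B}, the probability that the first alternative occurs for some
$A\in\calA_n$ is at most
\[
e^{bnM}\,2^M\exp\{-[b'-o(1)]\,n\theta M\}.
\]
By~\eqref{eq:H}, the probability that the second occurs for some container is at
most
\[
\exp\{2e^{n(R-\zeta)}\}\,2^M\exp\{-[\zeta-o(1)]\,n(1-\theta)M/2\}.
\]
Both bounds decay exponentially in $nM$.
\end{proof}

The LRT with threshold $\tau$ in~\cite{Merhav1,Merhav2} minimizes
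$e^{n\tau}\alpha+\beta$. Its counterpart under a memory constraint has the risk
\[
\varrho_n(\calC)\dfn\min_{A\in\calA_n}\{e^{n\tau}\alpha(A)+\beta(A,\calC)\}.
\]
For $\tau=0$, this is the total error probability.

\begin{corollary}
\label{cor:risk}
For $R,b>0$ and $\tau\ge0$, let
\begin{equation}
E(\tau,R,b)\dfn\sup_{\mu>0}\frac{[F_\mu(R+b)-R-\tau]_+}{1+\mu}.
\label{eq:risk}
\end{equation}
Every detector with memory $b$ satisfies
$\limsup_n-\frac1n\log\varrho_n(\calC)\le E(\tau,R,b)$ almost surely. Some
detector with memory $b$ satisfies
$\varrho_n(\calC)\le e^{-n[E(\tau,R,b)-o(1)]}$, uniformly over
$\calC\in\calT_n^M$. For this detector, the almost-sure limit of
$-\frac1n\log\varrho_n$, the annealed exponent $-\lim\frac1n\log\E\varrho_n$,
and the quenched exponent $-\lim\frac1n\E\log\varrho_n$ all equal $E(\tau,R,b)$.
\end{corollary}

\begin{proof}
Write $E^*=E(\tau,R,b)$. If $a>E^*$, then
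\[
G(R+b,a)-R\le\tau+\sup_{\mu>0}\{(1+\mu)E^*-\mu a\}\le\tau+E^*<\tau+a .
\]
A risk of at most $e^{-na}$ requires attaining the pair $(a+\tau,a)$. Thus
Theorem~\ref{thm:converse} and the Borel--Cantelli lemma give the first claim.

If $0<a<E^*$, then $a+\tau<G(R+b,a)-R$. Theorem~\ref{thm:direct}, with $a$
increasing slowly to $E^*$, gives the second claim. If $E^*=0$, use the empty
region. The two claims yield the almost-sure and annealed limits. Every region
has risk at least $e^{-nL}$, so bounded convergence yields the quenched limit.
\end{proof}

\section{Discussion on the Tradeoff}
\label{sec:discussion}

The function $\varphi_\mu$ is convex, so $U=X$ is optimal once $b\ge H(X)-R$.
Formula~\eqref{eq:main} then becomes
\[
\EFA\le\min_{Q:\ D(Q\|W|P_X)\le\EMD}\{D(Q_Y\|P_Y)+I_Q(X;Y)-R\}.
\]
The FA exponent in~\cite{Merhav1} has the same objective, with
$[I_Q(X;Y)-R]_+$ in place of $I_Q(X;Y)-R$. Since $D(Q_Y\|P_Y)\le\EMD$ on the
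feasible set, the clipping is inactive whenever the minimum is at least $\EMD$.
At the other extreme, for a noiseless channel, \eqref{eq:main} reduces to
$\EFA\le\min\{b,H(X)-R\}$. This is the familiar cost of $\log(1/\alpha)$ nats
per item in a Bloom filter.

Proposition~\ref{prop:image} also shows what the containers contribute. For
$r=0$, its condition on $J_\epsilon$ holds automatically, by~\eqref{eq:Jbounds}.
It is then an isoperimetric inequality, and the counting argument gives only
$\EFA\le G(b,\EMD)$. That bound is loose because a detector needs doubly
exponentially many essentially different regions, and isoperimetrically
efficient regions are too few. Theorem~\ref{thm:container} quantifies this
shortage, and it raises $r$ from $0$ to $R$.

The assumption $\EMD\le\EFA$ enters only in~\eqref{eq:H}. It ensures that a
typical codeword is too unlikely to send its output into the container for the
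container to affect the MD exponent. When $\EMD>\EFA$, a set chosen without
knowledge of the code may absorb some of the dominant noise patterns. In that
range, Theorem~\ref{thm:direct} still applies, and Theorem~\ref{thm:converse}
gives an outer bound by lowering $\EMD$ to $\EFA$. We do not know the exact
boundary there.

\section{Conclusion}
\label{sec:conclusion}

For every discrete memoryless channel and random fixed-composition codes, we
have found the exact tradeoff between the memory of a detector and its two error
exponents in the range $0<\EMD\le\EFA$. The exponent of the total error
probability is $E(0,R,b)$ in~\eqref{eq:risk}. It is self-averaging, and no code
of the same composition is harder to detect than a typical one. In this range,
no joint compression of the codebook improves on quantizing each codeword,
discarding the order, and applying the mismatched LRT~\eqref{eq:test}. The range
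$\EMD>\EFA$ and channels with continuous alphabets remain open.

\end{document}
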